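\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{remark}[theorem]{\bf Remark}
\DeclareMathOperator{\val}{val}

\begin{document}
\title{A Short Convergence Proof for Multi-Step Minimax Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given that the multi-step minimax Q-learning algorithm of Shreyas and Vijesh converges with probability one to the optimal Q-values of a two-player zero-sum Markov game. The sampling noise is measured at the optimal Q-values, and the tail of the resulting series is added to the error. This substitution leaves a recursion that is settled in a few lines on each sample path. No theorem of stochastic approximation and no prior bound on the iterates is used. The only probabilistic theorem required is the convergence of $L^2$-bounded martingales. The proof allows any initial vector and any multi-step weights that tend to zero.
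\end{abstract}

\section{Introduction}
In reinforcement learning, an agent learns to act from observed transitions, without access to the transition probabilities. When two agents with opposite interests share the environment, the natural model is the two-player zero-sum Markov game (TZMG) of L. S. Shapley \cite{shapley}. M. L. Littman \cite{littman} introduced minimax Q-learning for these games, and its convergence was established by M. L. Littman and C. Szepesv\'ari \cite{ls96,sl99}. Building on their two-step method for a single agent \cite{tsql}, Shreyas S R and A. Vijesh \cite{mmql} proposed multi-step minimax Q-learning (MMQL), in which later transitions enter the update with decaying weights. Their main theorem \cite[Theorem IV.2]{mmql} states that MMQL converges with probability one (w.p.1).

Several routes to results of this kind are available. C. Watkins and P. Dayan \cite{wd} analysed Q-learning through an auxiliary decision process, and M. T. Regehr and A. Ayoub \cite{ra} gave a detailed elementary account of that method. T. Jaakkola et al. \cite{jjs} and J. N. Tsitsiklis \cite{tsitsiklis} proved general theorems on asynchronous stochastic approximation. These were extended to allow a vanishing bias by S. Singh et al. \cite{singh} and by D. P. Bertsekas and J. N. Tsitsiklis \cite{bt}. The proof in \cite{mmql} bounds the iterates by an infinite product and then verifies the hypotheses of \cite[Lemma 1]{singh}. The convergence argument itself therefore lies inside the quoted lemma.

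This manuscript gives a direct proof by combining two known devices. The first is to measure the noise at the fixed point, as was done in \cite{ls96,sl99} and by M. J. Wainwright \cite{wainwright}. The second is to absorb the noise in the tail of a convergent series. This is a simple form of the perturbed-state method described by H. J. Kushner and G. Yin \cite{ky}, and C. Park et al. \cite{pzo} recently used it for asynchronous recursions that are assumed to be bounded. Neither device is claimed as new here. The observation is that each removes the main cost of the other: the first makes a prior bound on the iterates unnecessary, and the second makes an auxiliary stochastic iteration unnecessary. The contributions are the following.
\begin{itemize}
\item The convergence theorem for MMQL is proved from one martingale series, one substitution and one short lemma on real sequences.
\item The proof does not use the bound on the initial vector, or the monotonicity and summability conditions on the weights, that are imposed in \cite{mmql}.
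\end{itemize}

Section II fixes the notation and proves the standard facts that are needed. Section III recalls the algorithm, and Section IV proves its convergence. Section V compares the argument with earlier ones, and Section VI concludes.

\section{Preliminaries and Background}
Let $(S,A,B,p,r,\alpha)$ be a TZMG with finite state set $S$, finite action sets $A$ and $B$, and discount factor $\alpha\in[0,1)$. Put $X=S\times A\times B$. At $x\in X$, the first agent receives $r(x)$ from the second, and the next state is $j$ with probability $p(j|x)$. The symbol $\|\cdot\|$ denotes the largest absolute value of an entry, and $R_{\max}=\|r\|$. For $Q\in\mathbb{R}^X$, we write $Q(j)$ for the matrix $[Q(j,a,b)]_{a,b}$.

The value of an $|A|\times|B|$ matrix $M$ is
\[
\val[M]=\min_{\nu}\max_{\mu}\mu^tM\nu,
\]
where $\mu$ and $\nu$ range over probability vectors. Since $|\mu^tM\nu-\mu^tN\nu|\le\|M-N\|$ for all such vectors, and $\val[0]=0$, we have
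\begin{equation}\label{val}
\begin{aligned}
|\val[M]-\val[N]|&\le\|M-N\|,\\
|\val[M]|&\le\|M\|.
\end{aligned}
\end{equation}
The optimal Q-vector $Q^*$ is defined by
\begin{equation}\label{bellman}
Q^*(x)=r(x)+\alpha\sum_{j\in S}p(j|x)\val[Q^*(j)],\quad x\in X.
\end{equation}
By \eqref{val}, the right-hand side is an $\alpha$-contraction in $Q^*$, so this equation has exactly one solution.

We use the martingale convergence theorem in the following form \cite[Section 12.1]{williams}: \emph{a martingale $(Z_n)$ with $\sup_nE[Z_n^2]<\infty$ converges w.p.1 to a finite limit.} The next lemma is a well-known consequence. Its usual proof is included because the step sizes may be random.

\begin{lemma}\label{series}
Let $(\mathcal{F}_n)$ be a filtration and $C$ a constant. Let $\beta_n$ be $\mathcal{F}_n$-measurable, with $\sum_n\beta_n^2<\infty$ w.p.1. Let $\xi_n$ be $\mathcal{F}_{n+1}$-measurable, with $|\xi_n|\le C$ and $E[\xi_n|\mathcal{F}_n]=0$. Then $\sum_n\beta_n\xi_n$ converges w.p.1.
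\end{lemma}
\begin{proof}
For each $m\in\mathbb{N}$, the partial sums of
\[
\sum_n\mathbf{1}\{\beta_0^2+\dots+\beta_n^2\le m\}\,\beta_n\xi_n
\]
form a martingale. Its increments are orthogonal, so its second moments are at most $C^2m$, and it converges w.p.1. On almost every path, some $m$ makes all the indicators equal to one.
\end{proof}

\section{The MMQL Algorithm}
Fix an integer $k\ge1$. Iteration $n$ starts at $x_n=(s_n,a_n,b_n)$ and follows the game for $k$ transitions. It observes the rewards $r_n^1,\dots,r_n^k$ and the states $s_n^1,\dots,s_n^k$, where $r_n^1=r(x_n)$ and $s_n^k=s_{n+1}$. Given weights $\theta_n^1,\dots,\theta_n^{k-1}$, define
\begin{align}
e_n&=\sum_{i=1}^{k-1}\alpha^i\theta_n^i\big(r_n^{i+1}+\alpha\val[Q_n(s_n^{i+1})]\big),\notag\\
Y_n&=r(x_n)+\alpha\val[Q_n(s_n^1)]+e_n.\label{target}
\end{align}
The update rule of \cite{mmql} is
\begin{equation}\label{update}
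Q_{n+1}(x)=Q_n(x)+\beta_n(x)\big(Y_n-Q_n(x)\big),\quad x\in X,
\end{equation}
where the step sizes satisfy $\beta_n(x)=0$ for $x\ne x_n$. The multi-step terms enter the proof only through the following consequence of \eqref{val}:
\begin{equation}\label{extra}
|e_n|\le\varepsilon_n(R_{\max}+\|Q_n\|),\quad
\varepsilon_n:=\sum_{i=1}^{k-1}\alpha^i|\theta_n^i|.
\end{equation}

\begin{remark}\label{conditions}
In \cite{mmql}, it is assumed that $|\theta_n^i|\le1$, that $|\theta_n^i|$ decreases to zero, that $\sum_n\beta_n|\theta_n^i|<\infty$, and that $\|Q_0\|\le R_{\max}/(1-\alpha)$. The behaviour policy is also assumed to generate an ergodic chain and to give every action positive probability. Of these conditions we keep only $\theta_n^i\to0$. The conditions on the step sizes are unchanged, so Theorem \ref{main} below contains \cite[Theorem IV.2]{mmql}.
\end{remark}

\section{Main Results and Convergence Analysis}
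We begin with a lemma on real sequences, which will be applied to one sample path at a time.

\begin{lemma}\label{det}
Let $\beta_n(x)\in[0,1]$ and $\sum_n\beta_n(x)=\infty$ for each $x\in X$. Suppose that $U_n\in\mathbb{R}^X$ and $G_n\in\mathbb{R}$ satisfy
\begin{align}
U_{n+1}(x)&=(1-\beta_n(x))U_n(x)+\beta_n(x)G_n,\label{rec}\\
|G_n|&\le(\alpha+\varepsilon_n)\|U_n\|+\delta_n,\label{bound}
\end{align}
where $\varepsilon_n,\delta_n\ge0$ tend to zero. Then $U_n\to0$.
\end{lemma}
\begin{proof}
Once $\alpha+\varepsilon_n+\delta_n\le1$, we have $|G_n|\le\max\{1,\|U_n\|\}$. By \eqref{rec}, the sequence $\max\{1,\|U_n\|\}$ is thus eventually non-increasing. Hence $L=\limsup_n\|U_n\|$ is finite.

Let $c>\alpha L$. By \eqref{bound}, there is an $N$ such that $|G_n|\le c$ for $n\ge N$. For these $n$ and every $x$,
\[
|U_{n+1}(x)|-c\le(1-\beta_n(x))\big(|U_n(x)|-c\big).
\]
Since $\prod_{n\ge N}(1-\beta_n(x))\le\exp(-\sum_{n\ge N}\beta_n(x))=0$, iterating gives $\limsup_n|U_n(x)|\le c$. As $X$ is finite, $L\le c$. Letting $c\downarrow\alpha L$ gives $L\le\alpha L$, so $L=0$.
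\end{proof}

As in \cite{mmql}, let $\mathcal{F}_n$ be the $\sigma$-field generated by the history up to and including the choice of $x_n$ and $\beta_n$. Thus $s_n^1$ is $\mathcal{F}_{n+1}$-measurable, and the transition rule of the game reads
\begin{equation}\label{markov}
P(s_n^1=j\,|\,\mathcal{F}_n)=p(j|x_n),\quad j\in S.
\end{equation}

\begin{theorem}\label{main}
Consider a finite TZMG and any $Q_0\in\mathbb{R}^X$. Suppose that, w.p.1, $\theta_n^i\to0$ for $1\le i\le k-1$, and
\[
0\le\beta_n(x)\le1,\quad\sum_n\beta_n(x)=\infty,\quad\sum_n\beta_n^2(x)<\infty
\]
for every $x\in X$. Then the MMQL iterates \eqref{update} converge to $Q^*$ w.p.1.
\end{theorem}
\begin{proof}
Define the one-step noise at $Q^*$ by
\begin{equation}\label{noise}
\xi_n=r(x_n)+\alpha\val[Q^*(s_n^1)]-Q^*(x_n).
\end{equation}
This is a fixed function of $(x_n,s_n^1)\in X\times S$, so it is $\mathcal{F}_{n+1}$-measurable and bounded by a constant. By \eqref{bellman} and \eqref{markov}, $E[\xi_n|\mathcal{F}_n]=0$. Lemma \ref{series} shows that, w.p.1, the series $\sum_n\beta_n(x)\xi_n$ converges for every $x\in X$.

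Fix a path on which these series converge and the hypotheses hold. No further expectation is taken. Put
\[
T_n(x)=\sum_{l\ge n}\beta_l(x)\xi_l,\qquad U_n=Q_n-Q^*+T_n.
\]
Tails of convergent series tend to zero, so $T_n\to0$, and it suffices to prove that $U_n\to0$.

Since $T_{n+1}(x)-T_n(x)=-\beta_n(x)\xi_n$, the update \eqref{update} gives
\begin{align*}
U_{n+1}(x)-U_n(x)&=\beta_n(x)\big(Y_n-\xi_n-Q_n(x)\big)\\
&=\beta_n(x)\big(G_n-U_n(x)\big),
\end{align*}
where
\[
G_n=\alpha\big(\val[Q_n(s_n^1)]-\val[Q^*(s_n^1)]\big)+e_n+T_n(x_n).
\]
The second equality follows from \eqref{target} and \eqref{noise} if $x=x_n$, and from $\beta_n(x)=0$ otherwise. This is \eqref{rec}. Next, \eqref{val} and \eqref{extra} give
\begin{align*}
|G_n|&\le\alpha\|Q_n-Q^*\|+\varepsilon_n(R_{\max}+\|Q_n\|)+\|T_n\|\\
&\le(\alpha+\varepsilon_n)\|U_n\|+\delta_n,
\end{align*}
where we used $Q_n=Q^*+U_n-T_n$ and set
\[
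\delta_n=(1+\alpha+\varepsilon_n)\|T_n\|+\varepsilon_n(R_{\max}+\|Q^*\|).
\]
Both $\varepsilon_n$ and $\delta_n$ tend to zero, so Lemma \ref{det} gives $U_n\to0$.
\end{proof}

\begin{remark}
The condition $\theta_n^i\to0$ cannot be deleted. Take one state, one action for each agent, $r=1$, $\alpha>0$, $k=2$ and $\theta_n^1=\theta\ne0$. Then $Y_n=(1+\alpha\theta)(1+\alpha Q_n)$. If $Q_n$ converged to $Q^*=1/(1-\alpha)$, then $Y_n-Q_n$ would tend to $\alpha\theta Q^*\ne0$. By \eqref{update} and $\sum_n\beta_n=\infty$, this would force $|Q_n|\to\infty$, a contradiction.
\end{remark}

\section{Comparison with Earlier Proofs}
Each earlier proof is considered here together with the stochastic approximation results that it quotes.

\subsection{The original proof and the general theorems}
The proof in \cite{mmql} consists of an induction that bounds the iterates, a conditional mean estimate, a conditional variance estimate and an appeal to \cite[Lemma 1]{singh}. That lemma builds on \cite{jjs}, where a scalar stochastic approximation theorem and a rescaling argument are used. The route of \cite{tsitsiklis,bt} proves boundedness by rescaling. It then runs an induction over shrinking boxes, with auxiliary recursions restarted at each stage.

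In both routes the noise is centred at the current iterate, so its size is controlled only in terms of $\|Q_n\|$. The noise \eqref{noise} has a constant bound, and the variance estimate, the rescaling and the auxiliary recursions all disappear. This is possible because \eqref{val} makes each sampled one-step target a contraction, whereas the general theorems assume contraction only in the mean. Those theorems accordingly have a wider scope. In particular, Theorem \ref{main}, with its weaker hypotheses, can also be deduced from \cite[Proposition 4.5]{bt}. The contribution here is the proof.

\subsection{Proofs that measure the noise at the fixed point}
The analyses in \cite{ls96,sl99,wainwright} compare the algorithm with a second stochastic iteration. In the present notation, it amounts to
\[
W_{n+1}(x)=(1-\beta_n(x))W_n(x)+\beta_n(x)\xi_n.
\]
One must then prove or quote a theorem showing that $W_n$ becomes small, and transfer the conclusion to $Q_n$. In \cite{sl99}, these steps use an averaging lemma and a comparison theorem. In \cite{wainwright}, which gives finite-time bounds for synchronous updates, they use concentration estimates and a sandwich inequality. Here $W_n$ is replaced by the tail $T_n$, which tends to zero by the definition of a convergent series.

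\subsection{Recent direct proofs}
The closest argument known to us is the lemma on asynchronous recursions in \cite{pzo}. It uses tails of the weighted noise series and the same stopping argument as Lemma \ref{series}. However, boundedness of the iterates is one of its hypotheses, so it can be applied to MMQL only after a separate stability proof. The martingale lemma used for Q-learning by D. Belomestny et al. \cite{survey} is likewise stated for a bounded process. In Section IV, the substitution is made before any bound on the iterates is known, and the single estimate \eqref{bound} yields both boundedness and convergence.

The elementary proof in \cite{ra} treats one-step Q-learning for a single agent. It constructs an auxiliary decision process, proves that its rewards and transitions converge by quoting the Robbins--Monro theorem, and compares the optimal values of the two processes. Theorem \ref{main} covers that algorithm as the case $k=1$, $|B|=1$, with none of these steps.

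\section{Conclusion}
The almost sure convergence of MMQL has been derived directly from the martingale convergence theorem. Adding the tail of the noise series at $Q^*$ to the error reduces the problem to the inequality $L\le\alpha L$ for a finite limit superior. The multi-step terms only add vanishing quantities to one estimate, which explains why their weights need only tend to zero.

\end{document}
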